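# The Value of Local Curvature in Decentralized Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized online learning when only the network-wide loss is strongly convex, and ask what the nodes gain from knowing how its curvature is divided among them. We determine the dimension-free minimax dynamic regret of deterministic algorithms, up to absolute constants, on every connected graph. Let $\tau$ be the diameter, $L$ the average smoothness, $\kappa$ the condition number, and $C$ the squared path length of the optimum. When the local losses share a minimizer, the minimax regret has order $LC(\kappa\tau+\Phi\tau^2)$. Here $\Phi=1$ if the local curvature matrices are known, $\Phi=\sqrt\kappa$ if they are fixed but unknown, and $\Phi=\kappa$ if they are unknown and time-varying. One formula covers partial knowledge and slow variation as well. A squared variation $D$ of the local gradients at the optimum adds $L\tau^2\min\{\kappa C,(\kappa C)^{3/4}D^{1/4}\}$. The upper bounds are attained by linear time-invariant recursions with closed-form parameters. In contrast, gradient tracking with scalar weights can be suboptimal by a factor $\sqrt\kappa$, however it is tuned.

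## I. Introduction

A sensor or learner in a network often sees only part of a common model. Its own loss is flat in many directions, and the model is identifiable only because other nodes supply the missing curvature. When the model drifts, the nodes must combine their partial views using information that is already stale on arrival.

Performance in this setting is measured by the dynamic regret [2]. For smooth and strongly convex losses, gradient tracking gives bounds with no explicit dependence on the horizon [3]–[5]. Sharma and Rajawat [1] unified many such methods in their generalized gradient tracking (GGT) framework. They describe node $i$ by a smoothness constant $L_i$ and a curvature matrix $M_i\succeq0$, and require only the sum of these matrices to be positive definite. Whenever a certain semidefinite program is feasible, they bound the regret linearly in the squared variations of the optimum and of the local gradients at the optimum. Their optimized algorithm, oGGT, minimizes this bound numerically over four scalars.

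This design program raises two questions. What is the smallest regret that any algorithm designed from $\{L_i,M_i\}$ can guarantee? And how much of that guarantee is owed to the matrices $M_i$?

We answer both in Theorem 5. Table I shows its simplest cases, in which all local losses share their minimizer. On a large network, the mere existence of fixed curvature matrices saves a factor $\sqrt\kappa$, even if no node knows them. Knowing them saves another factor $\sqrt\kappa$, but only for an algorithm that goes beyond scalar weights. The theorem also gives the exact order of the dependence on the gradient variation. In particular, the best possible coefficient in a bound of the form considered in [1] has order $\kappa\tau+\kappa^{3/4}\tau^2$.

**Table I. Minimax regret when the local losses share a minimizer**

| Local curvature matrices | Order of the minimax regret |
|---|---|
| Known | $LC(\kappa\tau+\tau^2)$ |
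| Unknown, fixed | $LC(\kappa\tau+\sqrt\kappa\,\tau^2)$ |
| Unknown, time-varying | $LC\,\kappa\tau^2$ |

Sec. II formulates the problem and reviews earlier work. Sec. III presents the curvature-weighted tracking (CWT) algorithm, and Sec. IV bounds its regret. Sec. V proves the matching lower bounds, and Sec. VI concludes. The longer proofs of lemmas are in the appendices.

*Notations:* We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. For $M\succeq0$, let $\|x\|_M^2=x^\top Mx$. A function $f$ is *$M$-convex*, and $M$ is a *curvature matrix* of $f$, if $f(x)-\frac12\|x\|_M^2$ is convex.

## II. Problem Formulation

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes and diameter $\tau$. In round $k=1,\dots,K$, node $i$ chooses an action $x_i^k\in\mathbb R^d$, observes $\nabla f_i^k(x_i^k)$, and exchanges one message with each neighbor. Let $x^{k,\star}$ minimize $f^k=\frac1n\sum_if_i^k$. As in [1], [2], the dynamic regret is

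$$
\mathrm{Reg}^K=\frac1n\sum_{j=1}^n\sum_{k=1}^K\big(f^k(x_j^k)-f^k(x^{k,\star})\big).
$$

Each $f_i^k$ is $L_i$-smooth and each $f^k$ is $\mu$-strongly convex. Put $L=\frac1n\sum_iL_i$, $\kappa=L/\mu$, and $\nabla_i^{k,\star}=\nabla f_i^k(x^{k,\star})$, with $x^{0,\star}=\nabla_i^{0,\star}=0$. A loss sequence has *budget* $(C,D)$ if

$$
\sum_{k=1}^K\|x^{k,\star}-x^{k-1,\star}\|^2\le C,\qquad
\sum_{k=1}^K\frac1n\sum_{i=1}^n\frac{\|\nabla_i^{k,\star}-\nabla_i^{k-1,\star}\|^2}{LL_i}\le D. \tag{1}
$$

For equal $L_i$, these sums are $C_{K,2}$ and $D_{K,2}/(nL^2)$ of [1], plus the terms $k=1$, which account for the initial error. We can take $D=0$ exactly when $x^{k,\star}$ minimizes every $f_i^k$.

The *public data* are $\mathcal G$, $K$, $d$, the constants $L_i$, and matrices $\hat M_i\succeq0$ that describe the known part of the local curvature. An *algorithm* is any deterministic rule by which each node computes its actions and messages from the public data and its own history. The lower bounds place no limit on memory, computation, or message size.

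### A. Review of decentralized optimization algorithms

For static losses, span-based methods need order $\tau\sqrt\kappa$ rounds per digit of accuracy. The proofs split Nesterov's chain function between distant nodes [11], [12]; see [16] for recent bounds in terms of global parameters. If every local loss is strongly convex, ProxSkip needs order $\kappa$ local steps and $\sqrt\kappa$ synchronizations per digit [13]. Rates of particular algorithms can be certified by semidefinite programming [14], and are known exactly for two gradient tracking methods [15].

### B. Review of decentralized online learning algorithms

The bounds in [3]–[5] combine the path length with a gradient variation. The latter is removed in [6], using a compact domain and several consensus steps per round. The squared path length comes from [10], and [1] is the closest predecessor of this work. Tracking errors are bounded in [7] for the alternating direction method of multipliers (ADMM), and in [8] for diffusion and gradient tracking. For a single learner, [9] proves a tracking lower bound with a moving chain, and shows that rotating curvature can destabilize momentum.

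None of these works determines the optimal joint dependence of the regret on $\kappa$, the network, and $(C,D)$. We are also not aware of earlier regret separations between known, fixed, and time-varying local curvature.

## III. Unified Algorithm

CWT has two parameters, a coupling strength $\beta\in[1/\tau,1]$ and an integer averaging length $\ell\ge1$. Define

$$
m=2\tau,\quad J=\max\{1,\ell/m\},\quad \pi_i=\frac{L_i}{nL},\quad N_i=\frac{\hat M_i}{L_i},\quad B_i=\beta I+N_i .
$$

All sequences vanish for $k\le0$. Let $S$ be the delay, $(Sa)^k=a^{k-1}$, and let $\partial=I-S$. The exponential average $F_r=(I+r\partial)^{-1}$ is computed by $(F_ra)^k=(a^k+r(F_ra)^{k-1})/(1+r)$. We use the delayed filter

$$
A=S^m\Big[\big(1-\tfrac1{2J}\big)F_m+\tfrac1{2J}F_{Jm}\Big].
$$

With $g_i^k=\nabla f_i^k(x_i^k)/L_i$, the updates are

$$
z=Au,\qquad y_i=Aq_i, \tag{2}
$$

$$
x_i^k=\frac1{m+1}\Big(mx_i^{k-1}+z^k-\frac{g_i^{k-1}-y_i^k}{\beta}\Big), \tag{3}
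$$

$$
u^k=\Big(\sum_j\pi_jB_j\Big)^{-1}\sum_j\pi_jB_jx_j^k,\qquad q_i^k=y_i^k-B_i(x_i^k-u^k). \tag{4}
$$

The sum in (4) is pipelined along a breadth-first spanning tree. A node at depth $h\geq1$ sends its subtree's part of the $k$-th sum to its parent in round $k+\tau-h$. The root starts broadcasting $u^k$ in round $k+\tau$. Every node therefore has $u^k$ before round $k+m$, when (2) first needs it. Each tree link carries one vector in each direction per round, and each node buffers $O(\tau)$ vectors.

> **Algorithm 1: Curvature-Weighted Tracking (CWT)**
>
> **Require** $\beta$, $\ell$, $\{L_i,\hat M_i\}$. **For** $k=1,2,\dots$ and each node $i$:
> 1. **Compute** $q_i^{k-m}$ by (4), then $z^k$ and $y_i^k$ by (2).
> 2. **Play** $x_i^k$ given by (3), and observe the gradient.
> 3. **Communicate** the scheduled partial sum and broadcast vector.

The updates are a delayed, linearized form of consensus ADMM [17], with two additions. The weights in (4) exploit known curvature, and resemble covariance intersection [18]. The slow filter $F_{Jm}$ exploits curvature that is unknown but persistent, and resembles the slowly moving proximal center of Catalyst [19]. The energy argument that handles the delay follows the passivity viewpoint of [20].

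When curvature cannot help, we use *delayed gradient descent*, which is the interleaving construction of [21]. All nodes play

$$
x^k=x^{k-m}-\tfrac1L\nabla f^{k-m}(x^{k-m}), \tag{5}
$$

with $x^1=\dots=x^m=0$. The same tree computes the global gradient.

## IV. Regret Rate Analysis

### A. Assumptions

**A1 (Smoothness).** Each $f_i^k:\mathbb R^d\to\mathbb R$ is convex and $L_i$-smooth. Moreover, $L_i\ge L/2$ and $\kappa\ge2$.

The last two conditions are normalizations. Replacing every $L_i$ by $L_i+L$ enforces them and only doubles $L$.

The next assumption has two parameters. The number $\epsilon\in[0,1]$ limits the hidden curvature, and $w\in\mathbb N\cup\{\infty\}$ is the time for which it persists.

**A2 (Local curvature).** For every interval $\mathcal I$ of at most $w$ rounds, there are matrices $0\preceq E_i^{\mathcal I}\preceq\epsilon L_iI$ such that $f_i^k$ is $(\hat M_i+E_i^{\mathcal I})$-convex for all $k\in\mathcal I$, and

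$$
\frac1n\sum_i(\hat M_i+E_i^{\mathcal I})\succeq\mu I .
$$

The matrices $E_i^{\mathcal I}$ are not disclosed. The case $\epsilon=0$ is the model of [1]. The case $\hat M_i=0$, $\epsilon=1$, $w=\infty$ is that model with the matrices withheld. Taking $w=1$ instead lets them change in every round. These are the three rows of Table I. In general, the relevant quantity is

$$
\Phi=1+\sqrt{\epsilon\kappa}+\epsilon\kappa\min\{1,\tau/w\}. \tag{6}
$$

Throughout this section, CWT is run with

$$
\ell=\min\{w,\ m\lfloor1+\sqrt{\epsilon\kappa}\rfloor\},\qquad \max\{1/\tau,\Phi/\kappa\}\le\beta\le1. \tag{7}
$$

Then $J\le\Phi$. Checking the two cases of the minimum also gives $\epsilon\kappa/J\le2\Phi$. Hence

$$
\beta m\ge2,\qquad 1\le J\le\kappa\beta,\qquad \epsilon\le2\beta J. \tag{8}
$$

### B. Compact Form

We stack the variables over nodes and rounds, with the inner product

$$
\langle a,b\rangle=\sum_{k=1}^K\sum_i\pi_i(a_i^k)^\top b_i^k .
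$$

The operators $B$ and $N$ act on node $i$ by $B_i$ and $N_i$. They commute with all filters, and $\beta I\preceq B\preceq2I$.

A sequence is *consensual* if it does not depend on $i$, as with $x^\star$, $z$, and $u$. It is *centered* if $\sum_i\pi_ia_i^k=0$ for every $k$. Centered sequences are orthogonal to consensual ones. The sequence $y_i^{k,\star}=\nabla_i^{k,\star}/L_i$ is centered. So is $B(x-u)$, and hence so are $y$ and $q$, by induction. Condition (1) reads $\|\partial x^\star\|^2\le C$ and $\|\partial y^\star\|^2\le D$.

Let $\tilde x,\tilde z,\tilde u$ denote $x,z,u$ minus $x^\star$. Let $\tilde g,\tilde y,\tilde q$ denote $g,y,q$ minus $y^\star$. Then (2) and (3) become

$$
\tilde z=A\tilde u-\delta,\qquad \tilde y=A\tilde q-\Delta, \tag{9}
$$

$$
\beta m\,\partial\tilde x+S\tilde g-\tilde y+\beta(x-z)=-\beta m\,\partial x^\star+\partial y^\star, \tag{10}
$$

where $\delta=(I-A)x^\star$ and $\Delta=(I-A)y^\star$. Put $V=\langle\tilde g,\tilde x\rangle$. Co-coercivity and $\hat M_i$-convexity give

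$$
\|\tilde g\|^2\le V,\qquad \|\tilde x\|_N^2\le V. \tag{11}
$$

### C. Preliminary Results

Let $G_r=\frac1r\sum_{j=0}^{r-1}S^j$ be the moving average, so that $\|G_r\|\le1$ and $r\,\partial G_r=I-S^r$. Let $Q(a)=\|a\|^2-\|Aa\|^2$ be the energy that $A$ removes from $a$. Define $Q_{B^{-1}}$ in the same way from the norm $\|\cdot\|_{B^{-1}}$.

**Lemma 1.** For every sequence $a$, we have $Q(a)\ge0$ and

1. $\|(I-A)a\|\le3m\|\partial a\|$;
2. $\|(I-S^m)a\|^2+\|(I-G_m)a\|^2\lesssim Q(a)$;
3. $\|(I-G_\ell)a\|^2\lesssim JQ(a)$;
4. $\|G_\ell(I-A)a\|^2\lesssim Q(a)/J$.

The same statements hold for $\|\cdot\|_{B^{-1}}$ and $Q_{B^{-1}}$.

The proof is in Appendix A. In particular, $\|\delta\|\le3m\sqrt C$ and $\|\Delta\|\le3m\sqrt D$. Define

$$
\mathcal E=V+\beta\|x-z\|^2+\|\tilde u\|_N^2+\beta Q(\tilde u)+Q_{B^{-1}}(\tilde q),\qquad
X=m^2\Big(\kappa\beta^2C+\frac D{\beta^2}\Big).
$$

The next lemma bounds the dissipated energy $\mathcal E$ by the energy that the drift supplies.

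**Lemma 2.** Under A1–A2,

$$
\mathcal E\lesssim\beta m\sqrt C\,\big(\|\tilde x\|+\|\tilde z\|\big)+\frac{m\sqrt D}{\beta}\big(\|\tilde y\|+\beta\|x-z\|\big).
$$

Conversely, the dissipated energy controls the errors.

**Lemma 3.** Under A1–A2,

$$
\|\tilde y\|^2\lesssim\mathcal E+X,\qquad \|\tilde x\|^2+\|\tilde z\|^2\lesssim\kappa(\mathcal E+X).
$$

The proofs are in Appendices B and C. Persistence of curvature enters only in Lemma 3. In a single round, the nodes disagree too much for global strong convexity to be useful. Their averages over $\ell$ rounds agree much better, and a curvature matrix that lasts for $\ell$ rounds can be applied to those averages.

### D. Regret Analysis

**Theorem 1.** Under A1–A2, CWT with parameters (7) satisfies, on every sequence with budget $(C,D)$,

$$
\mathrm{Reg}^K\lesssim L\tau^2\Big(\kappa\beta\,C+\frac D{\beta^3}\Big).
$$

*Proof.* Since $\beta^2\|x-z\|^2\le\mathcal E$, Lemmas 2 and 3 give $\mathcal E\lesssim\sqrt X\sqrt{\mathcal E+X}$. Hence $\mathcal E\lesssim X$.

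Define the convex, 1-smooth functions

$$
\phi_i^k(v)=\frac1{L_i}\Big(f_i^k(v)-f_i^k(x^{k,\star})-(\nabla_i^{k,\star})^\top(v-x^{k,\star})\Big).
$$

Then $f^k-f^k(x^{k,\star})=L\sum_i\pi_i\phi_i^k$ and $\nabla\phi_i^k(x_i^k)=\tilde g_i^k$. Both $\phi_i^k(x_i^k)$ and $\|\tilde g_i^k\|^2$ are at most $(\tilde g_i^k)^\top\tilde x_i^k$. Smoothness and Young's inequality therefore give

$$
\phi_i^k(x_j^k)\le\tfrac32(\tilde g_i^k)^\top\tilde x_i^k+\|x_j^k-x_i^k\|^2 .
$$

We have $1/n\le2\pi_j$ and $\sum_{k,i,j}\pi_i\pi_j\|x_j^k-x_i^k\|^2\le2\|x-z\|^2$. Thus

$$
\mathrm{Reg}^K\le L\big(3V+4\|x-z\|^2\big)\le4L\mathcal E/\beta\lesssim LX/\beta .\qquad\blacksquare
$$

**Theorem 2.** Under A1–A2, recursion (5) satisfies $\mathrm{Reg}^K\le16L\kappa\tau^2C$, whatever the value of $D$.

*Proof.* In this proof, let $g^k=\nabla f^k(x^k)/L$ and $V=\langle g,\tilde x\rangle$. Then $\|g\|^2\le V$, $\|\tilde x\|^2\le\kappa V$, and $\mathrm{Reg}^K\le LV$. Recursion (5) says that $\tilde x+(I-S^m)x^\star=S^m(\tilde x-g)$. Taking squared norms yields

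$$
\|\tilde x\|^2-2m\sqrt C\,\|\tilde x\|\le\|\tilde x\|^2-V .
$$

Hence $V\le2m\sqrt{\kappa CV}$, so $V\le4m^2\kappa C$. $\blacksquare$

## V. Minimax Regret

Fix $\mathcal G,L,\mu,\epsilon,w$ and a budget with $C>0$, $D\ge0$. Define

$$
\mathcal R=\sup_{K,\,d,\,\{L_i,\hat M_i\}}\ \inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \mathrm{Reg}^K,
$$

where the losses satisfy A1–A2 and have budget $(C,D)$. In our hard instances, one or two *source* nodes have quadratic losses. All other nodes have $f_i^k=0$, $\hat M_i=0$, and $L_i=L/2$.

### A. Preliminary Results

Let $e_1,\dots,e_P$ be orthonormal. Let $\Pi_p$ be the projection onto $U_p=\operatorname{span}\{e_{p+1},\dots,e_P\}$. The following Hessian conceals the part of a minimizer that lies beyond a *cutoff* $p$.

**Lemma 4.** Given $x^\star\in\mathbb R^d$, put $\xi=\Pi_px^\star$. Let $h\in U_p$ satisfy $\|h\|^2\le\xi^\top h<\|\xi\|^2$, and set

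$$
H=I-\frac{(\xi-h)(\xi-h)^\top}{(\xi-h)^\top\xi}.
$$

Then $H$ is the identity on $U_p^\perp$, $H\xi=h$, and

$$
\frac{\xi^\top h-\|h\|^2}{\|\xi\|^2}\,I\preceq H\preceq I .
$$

For every $x\perp U_p$,

$$
H(x-x^\star)=x-(I-\Pi_p)x^\star-h. \tag{12}
$$

*Proof.* The first two claims are immediate and imply (12). The eigenvalue along $\xi-h$ is $(\xi^\top h-\|h\|^2)/(\|\xi\|^2-\xi^\top h)$, and all others equal 1. $\blacksquare$

In the *nominal run* of an algorithm, source gradients are computed from the right side of (12), whether or not $x\perp U_p$. We will assign each action a *level* $p$ such that, in the nominal run, the action is a function of $e_1,\dots,e_p$ alone. The level of a source's action will equal its cutoff. The next lemma is the resisting-oracle argument of [22].

**Lemma 5.** If $d\ge P+nK$, the vectors $e_t$ can be chosen so that every action of level $p$ is orthogonal to $U_p$. For this choice, the true and nominal runs coincide.

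*Proof.* Choose the vectors in order. Once $e_1,\dots,e_{t-1}$ are fixed, so are all actions of level below $t$. Take $e_t$ orthogonal to these vectors and actions. Then (12) applies to every source action, and the runs agree by induction on $k$. $\blacksquare$

As in [9], the minimizer will follow a moving geometric profile. For $\nu\ge2$, let

$$
\omega_\nu(s)=\sum_{t=1}^P\exp\big(-\max\{t-s,0\}/\nu\big)\,e_t .
$$

We have $\sum_{j\ge1}e^{-2j/\nu}\le\nu/2$, and hence $\sum_{j\ge0}e^{-2j/\nu}\le\nu$. It follows that $\|\omega_\nu(0)\|^2\le\nu/2$ and that $\omega_\nu$ is $\nu^{-1/2}$-Lipschitz. If $K\ge\nu^2r^2$, the sequence $0,\omega_\nu(1/r),\dots,\omega_\nu(K/r)$ therefore has squared path length at most

$$
\nu+\frac{K+1}{\nu r^2}\le\frac{3K}{\nu r^2}. \tag{13}
$$

We describe the instances at unit scale. Multiplying $x^\star$, $h$, and the linear terms by $\alpha$ leaves the Hessians unchanged. It multiplies the budgets and the regret lower bounds by $\alpha^2$.

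The last lemma, proved in Appendix D, measures the curvature that survives over a window.

**Lemma 6.** Let $\zeta_p=\sum_{t=p+1}^Pe^{-t/\nu}e_t$ for $0\le p<P$. Let $\mathcal Z_0$ be spanned by at most $R$ of these vectors with $p$ even, where $R\geq1$. Let $\mathcal Z_1$ be spanned by vectors with $p$ odd. Then, for all $x$,

$$
\|x\|^2\le50\,\nu\min\{\nu,R\}\,\big(\operatorname{dist}(x,\mathcal Z_0)^2+\operatorname{dist}(x,\mathcal Z_1)^2\big).
$$

### B. Lower Bounds

**Theorem 3.** $\mathcal R\gtrsim LC(\tau^2+\kappa\tau)$, even when $\epsilon=0$ and $D=0$.

*Proof.* Let $r=\lceil\tau/2\rceil$, and take two nodes at distance $\tau$. Every node is at distance at least $r$ from one of them. So one of the two, say $a$, has at least $n/2$ *far* nodes at distance at least $r$. Set

$$
L_a=\tfrac{(n+1)L}2,\qquad \hat M_a=n\mu I,\qquad f_a^k(x)=\tfrac{nL}4\|x-x^{k,\star}\|_{H^k}^2 .
$$

If $\frac2\kappa I\preceq H^k\preceq I$, then A1–A2 hold with $\epsilon=0$, and $D=0$. A gradient seen by $a$ in round $k$ cannot affect a far node's action before round $k+r$.

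*The term $\tau^2$.* Take $d=1$, $H^k=1$, $K=r$, and $x^{k,\star}=\pm k\sqrt{C/r}$. The far nodes act identically for both signs. The average of the two regrets is thus at least $\frac L8\sum_{k\le r}k^2C/r\ge Lr^2C/24$.

*The term $\kappa\tau$.* The preceding bound suffices if $\kappa<16$. Otherwise take $\nu=\kappa/8$, $P=K\ge\max\{\nu^2,2r\}$, and $x^{k,\star}=\omega_\nu(k)$. Obtain $H^k$ from Lemma 4 with cutoff $k-1$ and $h=e_k/2$. Here $\xi^\top h=\frac12$, $\|h\|^2=\frac14$, and $1\le\|\xi\|^2\le\nu$. Hence $H^k\succeq\frac2\kappa I$.

Apart from the action itself, the nominal gradient in round $k$ involves only $e_1,\dots,e_k$. Far nodes can therefore be given level $\max\{k-r,0\}$, and all other nodes level $k-1$. Apply Lemma 5.

For $k\ge r$, the error of a far node has coefficient $-1$ along each of $e_{k-r+1},\dots,e_{k-1}$. Its projection onto $U_{k-1}$ is $-\xi$. Its squared $H^k$-norm is thus at least $r-1+\frac12\ge r/2$. Hence $\mathrm{Reg}^K\ge LrK/32$, while (13) bounds the squared path length by $3K/\nu$. Rescaling gives $\mathcal R\gtrsim Lr\nu C$. $\blacksquare$

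The remaining terms come from two sources that discover new directions in turn, as in [11], [12]. Here the minimizer and the Hessians both move, so that every node pays a constant loss in every round.

**Theorem 4.** $\mathcal R\gtrsim LC\tau^2\big(\Phi+\min\{\kappa,\kappa^{3/4}(D/C)^{1/4}\}\big)$.

*Proof.* **Construction.** Fix $\nu\ge10$ and $0\le\lambda\le1/100$. Let the sources $a_0,a_1$ be at distance $\tau$, with $L_{a_\sigma}=(n+2)L/4$. Let $K$ be a large multiple of $\tau$, and let $P=K/\tau+\lceil3\nu\rceil$.

Round $k$ belongs to *block* $t=\lceil k/\tau\rceil$. In that round, the cutoff $p$ of $a_\sigma$ is the element of $\{t-1,t\}$ with parity $\sigma$. Set

$$
x^{k,\star}=\omega_\nu(k/\tau),\qquad b_\sigma^k=(-1)^{\sigma+1}\lambda\,\check\omega_{\nu'}(k/\tau),\qquad \nu'=\frac1{10\lambda}.
$$

Here $\check\omega$ is $\omega$ with each $e_j$ replaced by $(-1)^je_j$, and $b_\sigma^k=0$ if $\lambda=0$. Obtain $H_\sigma^k$ from Lemma 4 with $h=\Pi_pb_\sigma^k$, and let

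$$
f_{a_\sigma}^k(x)=\frac{nL}4\Big(\frac12\|x-x^{k,\star}\|_{H_\sigma^k}^2+(b_\sigma^k)^\top x\Big).
$$

We check the hypothesis of Lemma 4. Along $e_{p+1+j}$, the coefficients of $\xi$ and $h$ are $\xi_0e^{-j/\nu}$ and $\lambda h_0(-1)^je^{-j/\nu'}$, where $\xi_0,h_0\in[e^{-1/5},1]$. There are at least $3\nu$ such coefficients. Summing the geometric series gives

$$
3\le\|\xi\|^2\le\nu,\qquad 0.3\lambda\le\xi^\top h\le\lambda,\qquad \|h\|^2\le0.1\lambda. \tag{14}
$$

The middle estimate uses $e^{-2/5}(1-e^{-3})/2>0.3$. The lemma thus applies, and $H_\sigma^k\succeq\frac\lambda{5\nu}I$. Since $b_0^k+b_1^k=0$,

$$
f^k(x)-f^k(x^{k,\star})=\frac L8\sum_{\sigma=0}^1\|x-x^{k,\star}\|_{H_\sigma^k}^2. \tag{15}
$$

**Information.** The nominal gradient of $a_\sigma$ is

$$
\tfrac{nL}4\big(x-(I-\Pi_p)(x^{k,\star}-b_\sigma^k)\big),
$$

which involves only $x$ and $e_1,\dots,e_p$. Thus $e_t$ first appears in round $(t-1)\tau+1$, at the source with cutoff $t$. It cannot affect the other source's actions until block $t+1$. During block $t$, give that other source level $t-1$, and give every remaining node level $t$. Apply Lemma 5.

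**Regret.** Let $x$ be any action in block $t$, so that $x\perp U_t$. Put $\theta=e_t^\top x$. Let $H'$ and $H$ be the current Hessians with cutoffs $t$ and $t-1$, and let $\xi,h$ belong to $H$. Then

$$
\|x-x^{k,\star}\|_{H'}\ge|\theta-e_t^\top x^{k,\star}|\ge0.8-\theta .
$$

By (14), $\|\xi\|_H^2=\xi^\top h\le0.01$. Since $|e_t^\top(\xi-h)|\le1$, we also have $\|e_t\|_H^2\ge1-1/2.99>0.64$. Therefore

$$
\|x-x^{k,\star}\|_H\ge\|\theta e_t-\xi\|_H\ge0.8|\theta|-0.1 .
$$

One of the two norms is at least $0.3$, so (15) gives $\mathrm{Reg}^K\ge LK/100$.

For large $K$, (13) bounds the two sums in (1) by $3K/(\nu\tau^2)$ and $15\lambda^3K/\tau^2$. After rescaling, we obtain

$$
\mathrm{Reg}^K\ge\frac{L\nu\tau^2C}{300}\quad\text{with budget }(C,\ 5\lambda^3\nu C). \tag{16}
$$

We now make two choices of $(\lambda,\nu)$. If either gives $\nu<10$, the bound $\mathcal R\gtrsim L\nu\tau^2C$ follows from Theorem 3 instead.

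**Gradient variation.** Take

$$
\lambda=\tfrac1{100}\min\{1,(D/(\kappa C))^{1/4}\},\qquad \nu=\kappa\lambda/10 .
$$

Then $H_\sigma^k\succeq\frac2\kappa I$. So A2 holds with $\hat M_{a_\sigma}=\frac{n\mu}2I$ and no hidden curvature. Also $5\lambda^3\nu C\le D$. Now (16) gives the term involving $D$.

**Hidden curvature.** Take $\lambda=0$ and $\hat M_i=0$. Then $H_\sigma^k$ is the projection onto $\zeta_p^\perp$.

An interval $\mathcal I$ of at most $w$ rounds meets at most $R=w/\tau+2$ blocks. Let $\mathcal Z_\sigma$ be spanned by the vectors $\zeta_p$, as $p$ ranges over the cutoffs of $a_\sigma$ during $\mathcal I$. Let $E_{a_\sigma}^{\mathcal I}$ be $\epsilon nL/4$ times the projection onto $\mathcal Z_\sigma^\perp$. This is a curvature matrix of $f_{a_\sigma}^k$ throughout $\mathcal I$, and it is at most $\epsilon L_{a_\sigma}I$.

By Lemma 6, A2 holds if $200\,\nu\min\{\nu,R\}\le\epsilon\kappa$. We may therefore take

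$$
\nu=\max\Big\{\sqrt{\frac{\epsilon\kappa}{200}},\ \frac{\epsilon\kappa}{200(w/\tau+2)}\Big\}\gtrsim\Phi-1 .
$$

Together, (16) and Theorem 3 give $\mathcal R\gtrsim LC\tau^2\Phi$. $\blacksquare$

### C. Optimized CWT

**Theorem 5.** For every connected graph, every $\kappa\ge2$, $\epsilon\in[0,1]$, $w\in\mathbb N\cup\{\infty\}$, and every $C>0$, $D\ge0$,

$$
\boxed{\ \mathcal R\asymp LC\left[\kappa\tau+\tau^2\Big(1+\sqrt{\epsilon\kappa}+\epsilon\kappa\min\Big\{1,\frac\tau w\Big\}+\min\Big\{\kappa,\ \kappa^{3/4}\Big(\frac DC\Big)^{1/4}\Big\}\Big)\right].\ }
$$

Let $\beta=\max\{1/\tau,\ \Phi/\kappa,\ (D/(\kappa C))^{1/4}\}$. This order is attained by CWT if $\beta\le1$, and by (5) otherwise.

*Proof.* Theorems 3 and 4 give the lower bound. If $\beta\le1$, then $D/\beta^3\le\kappa\beta C$. Theorem 1 gives $\mathrm{Reg}^K\lesssim L\tau^2\kappa\beta C$, which has the stated order. If $\beta>1$, the bracket is at least $\kappa\tau^2$, and Theorem 2 applies. $\blacksquare$

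The design problem of [1] asks for one tuning, independent of the budget, that minimizes the coefficient of $C+D$.

**Corollary 1.** The smallest $\Gamma$ for which $\mathrm{Reg}^K\le\Gamma L(C+D)$ can be guaranteed, for all public data and without knowledge of the budget, satisfies

$$
\Gamma\asymp\kappa\tau+(\Phi+\kappa^{3/4})\tau^2 .
$$

In the model of [1], this is $\Gamma\asymp\kappa\tau+\kappa^{3/4}\tau^2$.

*Proof.* For the lower bound, take $D=C$ in Theorem 5. For the upper bound, take $\beta=\max\{1/\tau,\Phi/\kappa,\kappa^{-1/4}\}$, so that $\beta^{-3}\le\kappa\beta$. Apply Theorem 1 if $\beta\le1$, and Theorem 2 otherwise. $\blacksquare$

Call an algorithm a *span algorithm* if each action lies in the span of the gradients that could have reached that node. Its scalar coefficients may depend on the curvature matrices in any way.

**Corollary 2.** Even with $\epsilon=0$ and $D=0$, every span algorithm has worst-case regret $\gtrsim L\sqrt\kappa\,\tau^2C$. When $\tau\ge\kappa$, this exceeds the minimax regret by a factor of order at least $\sqrt\kappa$.

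*Proof.* For bounded $\kappa$, use the first instance of Theorem 3. Otherwise take the hidden-curvature instance with $\epsilon=1$, $w=\infty$, and any fixed orthonormal family. Publish its matrices $E_i^{\{1,\dots,K\}}$ as the $\hat M_i$. By induction on $k$, an action of level $p$ lies in $\operatorname{span}\{e_1,\dots,e_p\}$. Thus (16) holds without Lemma 5. $\blacksquare$

All the GGT variants tabulated in [1], including oGGT, have weight blocks that are multiples of the identity. They move information at most two hops per round. Started at zero, they are therefore span algorithms on the square of $\mathcal G$, whose diameter is $\lceil\tau/2\rceil$. Corollary 2 applies to every tuning of them.

*Remark (equal smoothness constants).* Unequal $L_i$ serve only to cover every graph. Suppose that $\kappa\ge4$ and that two sets of at least $n/4$ nodes lie at distance $\tau'\gtrsim\tau$, as on long paths, rings, and grids. Divide each source's loss equally over one such set, and in Theorem 3 also halve the loss and $\nu$. The same proofs, with $\tau'$ in place of $\tau$, give Theorem 5 with all $L_i=L$.

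## VI. Conclusion

We determined the minimax dynamic regret of decentralized online learning with smooth losses and a strongly convex sum, on every connected graph. On large networks with a common minimizer, persistence of local curvature and knowledge of it each save a factor $\sqrt\kappa$. Gradient variation erodes these savings according to a fourth-root law. The optimal algorithms need no semidefinite program, bounded domain, or bounded gradients.

The lower bounds use high dimension and the worst curvature profile, so particular profiles and small dimensions may allow lower regret. It remains open whether Theorem 5 can be attained without knowing $D/C$, or with a constant number of stored vectors per node.

## Appendix A: Proof of Lemma 1

The argument works for any fixed inner product on the values of the sequence. All the filters commute.

Since $\|S\|\le1$, we have $\langle\partial b,b\rangle\ge0$ for every $b$. For $b=F_ra$, we have $a-b=r\,\partial b$, so

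$$
\|a\|^2\ge\|F_ra\|^2+\|(I-F_r)a\|^2 .
$$

Convexity of the squared norm then gives

$$
Q(a)\ge\tfrac12\|(I-F_m)a\|^2+\tfrac1{2J}\|(I-F_{Jm})a\|^2\ge0. \tag{17}
$$

Each of $(I-S^r)a$, $(I-G_r)a$, and $(I-F_r)a=rF_r\partial a$ has norm at most $r\|\partial a\|$. Hence $\|(I-A)a\|\le(m+m+m/2)\|\partial a\|$, which proves part 1.

Suppose a linear operator $T$ satisfies $\|Tb\|\le3\min\{\|b\|,r\|\partial b\|\}$ for all $b$. Splitting $a=(I-F_r)a+F_ra$ gives

$$
\|Ta\|\le6\|(I-F_r)a\|. \tag{18}
$$

This applies with $r=m$ to $I-S^m$, $I-G_m$, and $I-A$. It applies with $r=Jm\ge\ell$ to $I-S^\ell$ and $I-G_\ell$. Together with (17), it proves parts 2 and 3, and also part 4 when $J=1$.

If $J>1$, then $\ell=Jm$, and part 1 gives

$$
\|(I-A)G_\ell a\|\le3m\|\partial G_\ell a\|=\frac3J\|(I-S^\ell)a\| .
$$

By (17) and (18), the square of the right side is $\lesssim Q(a)/J$. $\blacksquare$

## Appendix B: Proof of Lemma 2

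We take the inner product of (10) with $2\tilde x$.

Let $v=S^\top\tilde x-\tilde x$, where $S^\top$ is the adjoint of $S$. Then $\|v\|^2\le2\langle\partial\tilde x,\tilde x\rangle$. By $\beta m\ge2$ and (11),

$$
2\langle\beta m\,\partial\tilde x+S\tilde g,\tilde x\rangle\ge2\|v\|^2+2\langle\tilde g,v\rangle+2V\ge\tfrac32V .
$$

Since $\tilde q=\tilde y-B(x-u)$ and $\tilde y$ is centered,

$$
-2\langle\tilde y,\tilde x\rangle=\|\tilde q\|_{B^{-1}}^2-\|\tilde y\|_{B^{-1}}^2-\|x-u\|_B^2 .
$$

Also,

$$
2\beta\langle x-z,\tilde x\rangle=\beta\big(\|x-z\|^2+\|\tilde x\|^2-\|\tilde z\|^2\big).
$$

Because $B(x-u)$ is centered and $\tilde u$ is consensual, (11) yields

$$
V+\beta\|\tilde x\|^2\ge\|\tilde x\|_B^2=\|x-u\|_B^2+\beta\|\tilde u\|^2+\|\tilde u\|_N^2 .
$$

The left side of (10) therefore contributes at least

$$
\tfrac12V+\beta\|x-z\|^2+\|\tilde u\|_N^2+\beta\big(\|\tilde u\|^2-\|\tilde z\|^2\big)+\|\tilde q\|_{B^{-1}}^2-\|\tilde y\|_{B^{-1}}^2 .
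$$

By (9) and $B^{-1}\preceq I/\beta$,

$$
\|\tilde u\|^2-\|\tilde z\|^2\ge Q(\tilde u)-2\|\tilde z\|\|\delta\|,
$$

$$
\|\tilde q\|_{B^{-1}}^2-\|\tilde y\|_{B^{-1}}^2\ge Q_{B^{-1}}(\tilde q)-\tfrac2\beta\|\tilde y\|\|\Delta\| .
$$

Since $\partial y^\star$ is centered, $\langle\partial y^\star,\tilde x\rangle=\langle\partial y^\star,x-z\rangle$. The right side of (10) thus contributes at most $2\beta m\sqrt C\|\tilde x\|+2\sqrt D\|x-z\|$. Substituting the bounds on $\|\delta\|$ and $\|\Delta\|$ completes the proof. $\blacksquare$

## Appendix C: Proof of Lemma 3

*Dual error.* By (9), $B\preceq2I$, and part 2 of Lemma 1,

$$
\|(I-G_m)\tilde y\|^2\lesssim Q_{B^{-1}}(\tilde q)+m^2D\le\mathcal E+X .
$$

Applying $G_m$ to (10) gives

$$
G_m\tilde y=\beta(I-S^m)x+G_m\big(S\tilde g-\partial y^\star+\beta(x-z)\big).
$$

The second term has squared norm $\lesssim\mathcal E+D$. For the first, write $x=(x-z)+A\tilde u+Ax^\star$. Part 2 of Lemma 1 gives

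$$
\beta^2\|(I-S^m)x\|^2\lesssim\beta^2\big(\|x-z\|^2+Q(\tilde u)+m^2C\big)\le\mathcal E+X .
$$

Hence $\|\tilde y\|^2\lesssim\mathcal E+X$.

*Primal error.* Let $v=G_\ell\tilde u$. By part 3 of Lemma 1 and $J\le\kappa\beta$,

$$
\|\tilde u-v\|^2\lesssim JQ(\tilde u)\le\kappa\mathcal E. \tag{19}
$$

Let $\mathcal I_k=\{\max(1,k-\ell+1),\dots,k\}$, which has at most $w$ rounds. Let $E$ act on node $i$ in round $k$ by $E_i^{\mathcal I_k}/L_i$, so that $0\preceq E\preceq\epsilon I$. The sequence $v=G_\ell\tilde x-G_\ell(x-u)$ is consensual, so A2 gives

$$
\frac{\|v\|^2}\kappa\le\|v\|_N^2+\|v\|_E^2\le\|\tilde u\|_N^2+2\|G_\ell\tilde x\|_E^2+2\epsilon\|G_\ell(x-u)\|^2. \tag{20}
$$

The matrix $E_i^{\mathcal I_k}$ is a curvature matrix of $f_i^t$ for every $t\in\mathcal I_k$. Jensen's inequality therefore yields

$$
\|G_\ell\tilde x\|_E^2\le\sum_k\frac1\ell\sum_{t\in\mathcal I_k}\sum_i\pi_i(\tilde g_i^t)^\top\tilde x_i^t\le V .
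$$

Next, (4) and (9) give $B(x-u)=-(I-A)\tilde q-\Delta$. By part 4 of Lemma 1,

$$
\beta\|G_\ell(x-u)\|^2\le\|G_\ell B(x-u)\|_{B^{-1}}^2\lesssim\frac{\mathcal E}J+\frac{m^2D}\beta .
$$

Since $\epsilon\le\min\{1,2\beta J\}$, the last term in (20) is $\lesssim\mathcal E+X$. Combining (19) and (20) gives $\|\tilde u\|^2\lesssim\kappa(\mathcal E+X)$.

Finally, $\|\tilde z\|\le\|\tilde u\|+3m\sqrt C$ and $\|\tilde x\|\le\|\tilde z\|+\|x-z\|$. As $\kappa\beta\ge1$, we have $m^2C\le\kappa X$ and $\|x-z\|^2\le\kappa\mathcal E$. The claim follows. $\blacksquare$

## Appendix D: Proof of Lemma 6

Let $s$ and $s'$ be the projections of $x$ onto $\mathcal Z_0$ and $\mathcal Z_1$. Let $d_0$ and $d_1$ be the corresponding distances, and put $\rho=e^{-1/\nu}$.

For $v=\sum_tv_te_t$, set $v_0=0$ and define $(Tv)_t=v_{t+1}-\rho v_t$ for $0\le t<P$. Then $\|T\|\le2$, and $T\zeta_p$ is supported on the single index $p$. So $Ts$ is supported on at most $R$ even indices, while $Ts'$ is supported on odd indices. Consequently,

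$$
\|Ts\|\le\|T(s-s')\|\le2(d_0+d_1).
$$

The coefficients of $s$ are the convolution of $Ts$ with $(\rho^j)_{j\ge0}$. This kernel has $\ell_1$ norm at most $2\nu$ and $\ell_2$ norm at most $\sqrt\nu$. Also $\|Ts\|_1\le\sqrt R\,\|Ts\|$. Young's convolution inequality gives

$$
\|s\|\le\min\{2\nu,\sqrt{\nu R}\}\,\|Ts\| .
$$

Hence $\|x\|\le d_0+\|s\|\le5\sqrt{\nu\min\{\nu,R\}}\,(d_0+d_1)$. Squaring proves the lemma. $\blacksquare$
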